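# On the Computational Limits of Dispersing the Eigenvalues of Delayed Cumulant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Georgiev and Cichocki separate $n$ sources by one eigenvalue decomposition of a linear combination of delayed cumulant matrices. They propose to optimize its coefficients so that the eigenvalues are dispersed, instead of choosing them at random. We determine how much such an optimization can guarantee. Suppose that the vectors of delayed cumulants of the sources lie in the unit ball, at mutual distances at least $n^{-\varepsilon}$, and that there are at most $n^{\varepsilon}$ delays. A random unit combination then has smallest eigenvalue gap at least $n^{-2-2\varepsilon}$ with probability at least $1/2$, and no unit combination exceeds $2/(n-1)$. We prove that it is NP-hard to exceed $n^{-2+\varepsilon}$, even when $n^{-1-\varepsilon}$ is attainable. For arbitrary given cumulant values, we construct an algorithm which comes within a factor $R\ge 24$ of the best gap in time $\exp(O((n/R)\log^3 n))$ times a polynomial. Under the Exponential Time Hypothesis, the exponent is optimal up to logarithmic factors for $R=n^\alpha$ and every fixed $0<\alpha<1$.

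## 1 Introduction

In blind source separation one observes a mixture

$$\mathbf x(t)=\mathbf A\mathbf s(t) \tag{1}$$

of $n\ge 2$ independent stationary signals and has to estimate $\mathbf A$. We take $\mathbf A$ to be orthogonal, as it is after whitening. Fix distinct positive delays $p_1,\dots,p_L$, and let $\mathbf C_l$ be the matrix with entries $\sum_k\mathbf{cum}\{x_i(t),x_j(t),x_k(t-p_l),x_k(t-p_l)\}$. Then

$$\mathbf C_l=\mathbf A\,\mathrm{diag}(r_{1l},\dots,r_{nl})\,\mathbf A^T,\qquad r_{il}=\mathbf{cum}\{s_i(t),s_i(t),s_i(t-p_l),s_i(t-p_l)\}. \tag{2}$$

Delayed covariance matrices have the same form, with autocorrelations in place of cumulants.

Put $\mathbf r_i=(r_{i1},\dots,r_{iL})^T$. The matrix $\mathbf Z(\mathbf b)=\sum_l b_l\mathbf C_l$ has eigenvalues $\mathbf b^T\mathbf r_i$, so its smallest eigenvalue gap is

$$\psi(\mathbf b)=\min_{i<j}|\mathbf b^T(\mathbf r_i-\mathbf r_j)|.$$

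If $\psi(\mathbf b)>0$, its eigenvectors are the columns of $\mathbf A$. To first order, an error in $\mathbf Z(\mathbf b)$ is amplified in these eigenvectors by a factor of up to $1/\psi(\mathbf b)$. Cardoso [3] pointed out this weakness of a single arbitrarily chosen cumulant matrix. Georgiev and Cichocki [8, Section 6] proposed a subdifferential algorithm for increasing $\psi$, without a bound on the gap that it reaches.

We study their problem of dispersing the eigenvalues:

$$\text{(DE)}\qquad\text{maximize }\psi(\mathbf b)\quad\text{subject to }\|\mathbf b\|=1.$$

The norm is Euclidean. The input consists of distinct rational vectors $\mathbf r_1,\dots,\mathbf r_n$. We write $\psi^*$ for the optimal value and $\delta=\min_{i<j}\|\mathbf r_i-\mathbf r_j\|$. An algorithm has *ratio* $R$ if it always returns a rational $\mathbf b\neq0$ with $\psi(\mathbf b)/\|\mathbf b\|\ge\psi^*/R$. Time is counted in bit operations, and "poly" denotes a polynomial in the length of the input.

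We prove the following.

- Unless P = NP, no polynomial time algorithm can guarantee essentially more than the gap $n^{-2}$ of a random choice. This remains so when the $\mathbf r_i$ are far apart and an almost perfect dispersion exists (Theorem 4).
- Every ratio $R\ge24$ is attainable in time $\exp(O((n/R)\log^3n))\cdot\mathrm{poly}$, and a ratio $O(n\log n)$ in polynomial time (Theorem 8).
- Under the Exponential Time Hypothesis, the ratio $n^\alpha$ needs time at least $\exp(n^{1-\alpha}/\log^{C}n)$, and the ratio $n/\log^4n$ is not attainable in polynomial time (Theorem 5).

Thus, under that hypothesis, the ratio $n^\alpha$ costs $\exp(n^{1-\alpha+o(1)})$ for every fixed $\alpha\in(0,1)$.

The lower bounds also apply to algorithms which receive the matrices $\mathbf C_l$, since one may take $\mathbf A=\mathbf I$. They concern the size of the gap. They do not say that separation itself is hard, and they do not cover the variant in [8, Section 4], whose parameter is a full matrix. Our algorithm needs the $\mathbf r_i$, though not $\mathbf A$. Its main role is to show that the lower bounds have the right size.

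The closest earlier result known to us is due to Luo, Sidiropoulos, Tseng and Zhang [12]. They consider the minimization of $\|\mathbf b\|^2$ under $M$ arbitrary constraints $|\mathbf v_e^T\mathbf b|\ge1$. They show that exact minimization is NP-hard, and that semidefinite relaxation loses a factor of order $M^2$ in the worst real case. For (DE) this gives the ratio $O(n^2)$. Vempala and Xiao [13] avoid the $n^{-2}$ gap of a random choice by splitting the spectrum recursively at large gaps. He and Kressner [9] analyse the robustness of a random combination. We know of no earlier inapproximability result for (DE). A relation between time and ratio of the same shape as ours is known for independent sets in graphs [4].

The following elementary lemma gives the range of possible gaps, and shows that every instance of (DE) comes, up to scale, from actual sources.

**Lemma 1** *(a) A uniformly random unit vector $\mathbf b$ satisfies $\psi(\mathbf b)\ge\delta/(n^2\sqrt L)$ with probability at least $1/2$.*

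*(b) We have $\psi^*\le\delta$. If all $\|\mathbf r_i\|\le1$, then also $\psi^*\le2/(n-1)$.*

*(c) If all $\|\mathbf r_i\|\le1$, there are independent bounded stationary sources, with zero mean and unit variance, whose cumulants in (2) equal $r_{il}/(4L^2)$. The same holds for autocorrelations.*

**Proof.** (a) For a unit vector $\mathbf v$, the probability that $|\mathbf b^T\mathbf v|\le\tau$ is at most $\tau\sqrt L$. Sum this over the fewer than $n^2/2$ pairs.

(b) The first bound is the Cauchy–Schwarz inequality. For the second, all $n$ eigenvalues lie in $[-1,1]$.

(c) For each source take its own independent random signs $\xi_l(t)$, $0\le l\le L$, $t\in\mathbb Z$. Put

$$u(t)=\frac1{2L}\sum_{l=1}^L\big(\xi_l(t)+r_{il}\,\xi_l(t-p_l)\big),\qquad s_i(t)=\xi_0(t)\sqrt{1+u(t)}.$$

Then $|u|\le1$ and $E\{u(t)u(t-p_l)\}=r_{il}/(4L^2)$. The signal $s_i$ is white with unit variance. Its cumulant is therefore $E\{s_i(t)^2s_i(t-p_l)^2\}-1=E\{u(t)u(t-p_l)\}$. For autocorrelations use $u(t)+c\,\xi_0(t)$, with $c$ chosen to give unit variance. ■

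## 2 Point sets dispersed in prescribed directions

Fix an integer $D\ge2$ and put $d=4+D$. Constants in this section and in Lemma 3 may depend on $D$. Let $Y\subset\mathbb R^d$ consist of the 14 vectors whose first four coordinates are $\pm1$ and not all equal, and whose last $D$ coordinates are zero.

A projection of $m$ random points has smallest gap about $m^{-2}$. By deleting a fraction of the points, we can raise the gap to about $m^{-1}$ in the directions of $Y$. The next lemma shows that the small gaps in certain other directions survive this deletion.

**Lemma 2** *For every sufficiently large $m$ one can construct, deterministically and in time $m^{O(1)}$, sets $G_1,\dots,G_K$ of rational points of $[0,1]^d$ with the following properties.*

*(a) $K=O(\log m)$, every set has at most $m$ points, and $G_1$ has at least $m/2$.*

*(b) Distinct points $\mathbf u,\mathbf u'$ of the same set satisfy $|\mathbf y^T(\mathbf u-\mathbf u')|\ge1/(200m)$ for all $\mathbf y\in Y$. Their projections on the last $D$ coordinates are at distance at least $m^{-1/D}/200$.*

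*(c) For every $\mathbf w\in\mathbb R^d$ with $w_1,\dots,w_4\le0$, one of the sets contains distinct points $\mathbf u,\mathbf u'$ with $|\mathbf w^T(\mathbf u-\mathbf u')|\le d\|\mathbf w\|/m^2$.*

**Proof.** Take a prime $Q\in[3m^2,6m^2]$. Let $f_1,\dots,f_d$ be independent uniformly random polynomials of degree at most three modulo $Q$, with values represented in $\{0,\dots,Q-1\}$. Put

$$\mathbf u_i=Q^{-1}(f_1(i),\dots,f_d(i))^T,\qquad i=1,\dots,m.$$

Any four of these points are independent and uniform on the grid $\{0,1/Q,\dots,(Q-1)/Q\}^d$ (see [11]). There are only $Q^{4d}$ outcomes.

*Step 1: deletion.* Say that two points are *in conflict* if they violate one of the inequalities in (b). A uniform grid coordinate falls in an interval of length $2\tau\ge2/Q$ with probability at most $3\tau$. Hence, for large $m$, a uniform grid point is in conflict with a given point with probability at most

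$$14\cdot\frac3{200m}+\Big(\frac3{200}\Big)^{D}\frac1m\le\frac1{4m}. \tag{3}$$

Delete every $\mathbf u_i$ which is in conflict with some $\mathbf u_j$, $j\ne i$. The remaining set $G$ satisfies (b). Its expected size is at least $3m/4$, so some outcome can be taken as $G_1$.

*Step 2: one pair.* Let $X$ be the compact set of all $\mathbf w$ with $\|\mathbf w\|_\infty=1$ and $w_1,\dots,w_4\le0$. Fix $\mathbf w\in X$. Let $B_{ij}$ be the event that $|\mathbf w^T(\mathbf u_i-\mathbf u_j)|\le1/Q$ and that $\mathbf u_i,\mathbf u_j$ are not in conflict with each other. Its probability $\beta$ is the same for all pairs. We claim that

$$\beta\ge c/Q, \tag{4}$$

where $c>0$ does not depend on $\mathbf w$ or $m$.

Let $S$ be the union of $\mathbb R^4\times\{0\}$ and the hyperplanes $\mathbf y^\perp$, $\mathbf y\in Y$. No vector of $X$ is parallel to a vector of $Y$, and $\dim\mathbf w^\perp\ge5$. So $\mathbf w^\perp\not\subset S$. The function

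$$\mathbf w\mapsto\max\{\mathrm{dist}(\mathbf v,S):\ \mathbf v\perp\mathbf w,\ \|\mathbf v\|\le1/4\}$$

is continuous and positive on $X$, and thus has a minimum $\rho\in(0,1/4]$. For our $\mathbf w$, take a maximizing $\mathbf v$ and an index $l$ with $|w_l|=1$.

With probability bounded below by a positive constant, $\mathbf u_i\in[3/8,5/8]^d$ and every coordinate of $\mathbf u_j$ except the $l$-th is within $\rho/(8d)$ of that of $\mathbf u_i+\mathbf v$. In this case, the value of the remaining coordinate which makes $\mathbf w^T(\mathbf u_j-\mathbf u_i)$ vanish is within $\rho/8$ of $(\mathbf u_i+\mathbf v)_l\in[1/8,7/8]$. With conditional probability at least $1/Q$, that coordinate takes a nearest grid value. Then

$$|\mathbf w^T(\mathbf u_j-\mathbf u_i)|\le1/Q,\qquad\|\mathbf u_j-\mathbf u_i-\mathbf v\|\le\rho/4+1/Q\le\rho/2.$$

So $\mathbf u_j-\mathbf u_i$ is at distance at least $\rho/2$ from $S$, which excludes a conflict for large $m$. This proves (4).

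*Step 3: all pairs.* Let $B'_{ij}$ be the event that $B_{ij}$ occurs and neither point is deleted. Given $\mathbf u_i,\mathbf u_j$, every third point is uniform. Hence (3) gives $\Pr(B'_{ij})\ge\beta/2$.

Any other pair $\{i',j'\}$ contains an index outside $\{i,j\}$. Condition on the other points involved, and on all but the $l$-th coordinate of the point with this index. We obtain $\Pr(B_{ij}\cap B_{i'j'})\le3\beta/Q$. With $J=\binom m2\le Q/6$, Bonferroni's inequality and (4) yield

$$\Pr\Big(\bigcup_{i<j}B'_{ij}\Big)\ge\frac{J\beta}2-\frac{J^2}2\cdot\frac{3\beta}Q\ge\frac{J\beta}4\ge c'>0. \tag{5}$$

*Step 4: selection.* Say that $G$ *covers* $\mathbf w$ if it contains distinct points with $|\mathbf w^T(\mathbf u-\mathbf u')|\le1/Q$. The set $X_0=X\cap Q^{-1}\mathbb Z^d$ has at most $(2Q+1)^d$ elements. By (5), for every subset of $X_0$ some outcome covers a fraction at least $c'$ of it. Repeatedly choose, by exhaustive search, the outcome which covers the most vectors not yet covered. After $O(\log m)$ choices, all of $X_0$ is covered.

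Rounding the coordinates of $\mathbf w\in X$ gives a vector of $X_0$, and changes $\mathbf w^T(\mathbf u-\mathbf u')$ by at most $d/Q$. Since $(d+1)/Q\le d/m^2$, property (c) follows by homogeneity. ■

## 3 Lower bounds for dispersing algorithms

We use the PCP theorem of nearly linear size, due to Dinur [5] and based on [2], in the following standard form.

**(PCP)** There are constants $\gamma,c_0>0$ and a polynomial time map from 3-CNF formulas with $N_0$ clauses to 3-CNF formulas with $N$ clauses, where $N_0\le N=O(N_0\log^{c_0}N_0)$. It sends satisfiable formulas to satisfiable ones. It sends unsatisfiable formulas to *$\gamma$-unsatisfiable* ones, in which every assignment violates at least $\gamma N$ clauses.

**Lemma 3** *From a 3-CNF formula with $N$ clauses and a sufficiently large $m$, one can construct in time $(Nm)^{O(1)}$ an instance of (DE) with*

$$Nm/2\le n=O(Nm\log m),\quad L=O(N),\quad\|\mathbf r_i\|=O(N\log m),\quad\delta\ge m^{-1/D}/200,$$

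*such that, for constants $c_1,c_2>0$:*

*(a) if the formula is satisfiable, then $\psi^*\ge c_1m^{-1}N^{-1/2}$;*

*(b) if it is $\gamma$-unsatisfiable, then $\psi^*\le c_2m^{-2}N^{-1/2}$.*

**Proof.** Repeating literals if necessary, assume that every clause has three. Append a new variable $X_0$ to every clause as its fourth literal. Let $o_j\ge1$ be the number of occurrences of the variable $X_j$, and put $\kappa_j=\lceil\sqrt{o_j}\,\rceil$. Then $\sum_j o_j=4N$ and $o_j\le\kappa_j^2\le4o_j$.

The vector $\mathbf b$ has a coordinate $b_j$ for each variable, $D$ private coordinates for each clause, and one further coordinate $b_\infty$. For a clause $\Gamma$ define $\mathbf w_\Gamma(\mathbf b)\in\mathbb R^d$ as follows. Its first four coordinates correspond to the literals of $\Gamma$, and equal $b_j/\kappa_j$ for $X_j$ and $-b_j/\kappa_j$ for $\neg X_j$. Its last $D$ coordinates are the private coordinates of $\Gamma$. Then

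$$\sum_\Gamma\|\mathbf w_\Gamma(\mathbf b)\|^2\le\|\mathbf b\|^2. \tag{6}$$

Number by $\tau=1,\dots,NK$ the pairs $(\Gamma,G)$, where $G$ is one of the sets of Lemma 2. For each pair and each $\mathbf u\in G$, introduce a vector $\mathbf r$ by the identity

$$\mathbf b^T\mathbf r=\mathbf w_\Gamma(\mathbf b)^T\mathbf u+9\tau b_\infty\qquad\text{for all }\mathbf b. \tag{7}$$

The bounds on $n$, $L$ and $\|\mathbf r\|$ follow from Lemma 2(a) and (6). Vectors with different $\tau$ are at distance at least 9. Vectors with the same $\tau$ are separated in their private coordinates, by Lemma 2(b). This gives the bound on $\delta$.

(a) Take a satisfying assignment of the original formula, and make $X_0$ false. Put $b_j=\kappa_j$ for true variables and $b_j=-\kappa_j$ for false ones. Set the private coordinates to zero and $b_\infty=1$. Then $\|\mathbf b\|^2\le17N$, and $\mathbf w_\Gamma(\mathbf b)\in Y$ for every clause.

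Values (7) with the same $\tau$ differ by at least $1/(200m)$. Values with different $\tau$ differ by at least 1, because $|\mathbf w_\Gamma(\mathbf b)^T\mathbf u|\le4$. Dividing by $\|\mathbf b\|$ proves (a).

(b) Let $\|\mathbf b\|=1$. Since $\psi$ is even, we may assume that $b_0\le0$. Make $X_j$ true exactly when $b_j>0$. At least $\gamma N$ of the original clauses are violated, and for each of them the first four coordinates of $\mathbf w_\Gamma(\mathbf b)$ are nonpositive. By (6), one of these clauses has $\|\mathbf w_\Gamma(\mathbf b)\|\le(\gamma N)^{-1/2}$. Lemma 2(c) now gives $\psi(\mathbf b)\le d\,m^{-2}(\gamma N)^{-1/2}$. ■

**Theorem 4** *Fix a rational $\varepsilon\in(0,1/2)$, and consider instances of (DE) with*

$$\|\mathbf r_i\|\le1,\qquad\delta\ge n^{-\varepsilon},\qquad L\le n^{\varepsilon}. \tag{8}$$

*(a) It is NP-hard to distinguish those with $\psi^*\ge n^{-1-\varepsilon}$ from those with $\psi^*\le n^{-2+\varepsilon}$.*

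*(b) Unless P = NP, no polynomial time algorithm finds $\mathbf b$ with $\psi(\mathbf b)>n^{-2+\varepsilon}\|\mathbf b\|$ on every instance of the first kind. Unless RP = NP, no randomized one does so with probability at least $1/2$.*

**Proof.** (a) Apply (PCP), and repeat all clauses equally often if necessary to make $N$ large. Apply Lemma 3 with $D\ge3/\varepsilon$ and $m=N^D$. Then $n\ge m$, so $n^\varepsilon\ge N^3$. Divide all vectors by an integer of size $O(N\log N)$ which bounds their norms. For large $N$ we get $L\le N^3$ and $1/\delta=O(N^2\log N)\le N^3$, which proves (8).

In the satisfiable case,

$$1/\psi^*=O(mN^{3/2}\log N)\le nN^3\le n^{1+\varepsilon}.$$

In the other case,

$$\psi^*=O(m^{-2})=O(n^{-2}N^2\log^2N)\le n^{-2+\varepsilon}.$$

(b) The required inequality can be checked exactly in polynomial time, and it never holds on an instance of the second kind. Such an algorithm would therefore solve the problem in (a). ■

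By Lemma 1, on every instance satisfying (8) a random choice gives at least $n^{-2-3\varepsilon/2}$ with probability at least $1/2$, and no choice gives more than $2/(n-1)$. So neither of the exponents $-1$ and $-2$ in Theorem 4 can be improved.

We next use the Exponential Time Hypothesis (ETH) in the following form: no deterministic algorithm decides the satisfiability of 3-CNF formulas with $N_0$ clauses in time $2^{o(N_0)}$. The passage from variables to clauses is the sparsification lemma of [10].

**Theorem 5** *Assume ETH. There is an absolute constant $C$ such that the following hold for deterministic algorithms for (DE).*

*(a) For no fixed $\alpha\in(0,1)$ is the ratio $n^\alpha$ attainable, for all large $n$, in time $\exp(n^{1-\alpha}/\log^Cn)\cdot\mathrm{poly}$.*

*(b) The ratio $n/\log^4n$ is not attainable, for all large $n$, in polynomial time, even on instances with $L=O(\log^2n)$ delays.*

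**Proof.** Apply (PCP) and Lemma 3 with $D=2$. The two bounds in that lemma differ by a factor of order $m$. Hence an algorithm whose ratio is $o(m)$ on these instances decides satisfiability for large $N$.

(a) Take $m=\Theta\big((N\log^2N)^{\alpha/(1-\alpha)}\big)$. Since $n=O(mN\log N)$, we have

$$n^\alpha=O(m/\log^\alpha N)=o(m),\qquad n^{1-\alpha}=O(N\log^2N).$$

The reduction takes polynomial time, and $n\ge N\ge N_0$. With $C=c_0+3$, the total time would be $\exp(O(N_0/\log N_0))$, contrary to ETH.

(b) Take $m=2^{\lceil\sqrt N\rceil}$. Then $\log n=\Theta(\sqrt N)$ and $n=O(mN^{3/2})$. Thus $L=O(\log^2n)$ and $n/\log^4n=o(m)$. The total time would be $2^{O(\sqrt N)}=2^{o(N_0)}$. ■

## 4 A dispersing algorithm with nearly optimal running time

Index the pairs $i<j$ by $e$, and put $\mathbf v_e=\mathbf r_i-\mathbf r_j$. Let $\mathbf b^*$ be an optimal unit vector. Order the sources by the values $\mathbf r_i^T\mathbf b^*$, and let $d_e$ be the distance between the positions of $i$ and $j$ in this order. Then

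$$|\mathbf v_e^T\mathbf b^*|\ge\psi^*d_e,\qquad\Lambda:=\sum_e\frac1{d_e}=n\sum_{j=2}^n\frac1j\in[1,\,n\ln n]. \tag{9}$$

Inequalities of this kind are familiar from spreading metrics [7].

Bang's argument for the plank theorem [1], which optimizes a vector of signs, gives a unit $\mathbf b$ with $\psi(\mathbf b)\ge(\sum_e1/\|\mathbf v_e\|)^{-1}$. By (9), this is at least $\psi^*/\Lambda$. We gain a further factor of order $W$ by guessing a vector in a subspace of dimension $O(W\log2W)$, and running a damped form of Bang's argument in the orthogonal complement. The construction of the subspace resembles the alternation of perceptron and rescaling steps in [6].

Given a rational $R\ge24$, put

$$W=\lceil24\Lambda/R\rceil,\qquad\mu=1/\lceil\sqrt W\,\rceil,\qquad k=W(14+\lceil\log_2W\rceil).$$

Note that $W\le2\Lambda$ and $1/(4W)\le\mu^2\le1/W$. The algorithm tries all possible choices in steps 1–3.

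1. Choose a power of two $g\in[\delta/(2n^2\sqrt L),\,\delta]$, and put $\eta=Wg/\Lambda$.

2. Choose at most $k$ of the vectors $\mathbf v_e$, and let $U$ be their span. For every $e$, compute the orthogonal projection $\mathbf a_e$ of $\mathbf v_e$ on $U^\perp$, and a rational $\nu_e$ with $\|\mathbf a_e\|\le\nu_e\le2\|\mathbf a_e\|$.

3. Choose at most $k$ equations of the form $\mathbf v_e^T\mathbf y=\pm(gj-\mu\nu_e)$, with $j\in\{1,\dots,n-1\}$. Let $\mathbf y$ be their solution of least norm in $U$, and put $T_e=|\mathbf v_e^T\mathbf y|+\mu\nu_e$ for every $e$. Discard the choice if there is no solution or if some $T_e=0$.

4. Let $I=\{e:\|\mathbf a_e\|\ge T_e/10\}$ and $\eta_e=\eta+\mu\nu_e/n^2$. For $\mathbf z\in U^\perp$ and $\sigma\in\{\pm1\}^I$ define
$$F(\mathbf z,\sigma)=\|\mathbf z\|^2+\sum_{e\in I}\frac{\eta_e}{T_e\|\mathbf a_e\|^2}\big(\mathbf v_e^T(\mathbf y+\mathbf z)-\sigma_eT_e\big)^2.$$
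Start with $\sigma_e=\mathrm{sign}(\mathbf v_e^T\mathbf y)$, where $\mathrm{sign}\,0=1$.

5. Compute the minimizer $\mathbf z$ of $F(\cdot,\sigma)$. If some $f\in I$ has $\sigma_f\mathbf v_f^T(\mathbf y+\mathbf z)<\eta_f/4$, reverse $\sigma_f$ and repeat this step, allowing at most $72Wn^4$ reversals. Record the last vector $\mathbf b=\mathbf y+\mathbf z$.

The output is the recorded nonzero vector with the largest value of $\psi(\mathbf b)/\|\mathbf b\|$.

We show that one of the choices succeeds. By Lemma 1, step 1 includes a value $g$ with $\psi^*/2\le g\le\psi^*$. Fix this value and put $t_e=gd_e$. By (9),

$$|\mathbf v_e^T\mathbf b^*|\ge t_e\ge g,\qquad\sum_e\eta/t_e=W. \tag{10}$$

For nonzero $\mathbf a_e,\mathbf a_f$, let $c_{ef}$ be the cosine of the angle between them.

**Lemma 6** *There is a choice in step 2 for which*

*(a) $|\mathbf a_f^T\mathbf b^*|\le\mu\|\mathbf a_f\|$ for every $f$;*

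*(b) for every $f$ with $\mathbf a_f\ne0$,*

$$\sum_{e:\ \|\mathbf a_e\|\ge t_e/10}\frac{\eta\,c_{ef}^2}{\max(t_e,\ \mu\|\mathbf a_e\|)}\le1.$$

**Proof.** Start with $U=\{0\}$. As long as (a) or (b) fails for some $f$, add $\mathbf v_f$ to $U$. We count the additions.

If (a) fails, the addition increases the squared norm of the projection of $\mathbf b^*$ on $U$ by more than $\mu^2$. This happens at most $\mu^{-2}\le4W$ times.

For the failures of (b), define

$$h(x)=\int_{1/20}^{\max(x,1/20)}\frac{du}{u\max(1,\mu u)},\qquad\Phi=\sum_e\frac\eta{t_e}\,h\Big(\frac{\|\mathbf a_e\|}{t_e}\Big).$$

We have $0\le h\le1+\ln(20/\mu)$, so (10) gives $0\le\Phi\le W(1+\ln(40\sqrt W))$. Enlarging $U$ never increases a term of $\Phi$.

Consider an index $e$ with $x=\|\mathbf a_e\|/t_e\ge1/10$. Adding $\mathbf v_f$ multiplies $x$ by $(1-c_{ef}^2)^{1/2}\le1-c_{ef}^2/2$. The interval $[x(1-c_{ef}^2/2),\,x]$ lies in $[1/20,\infty)$, and the integrand is decreasing. Therefore $h(x)$ drops by at least $c_{ef}^2/(2\max(1,\mu x))$.

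It follows that $\Phi$ drops by at least half the sum in (b), hence by more than $1/2$ when (b) fails. The total number of additions is at most

$$4W+2W(1+\ln(40\sqrt W))\le k.\qquad■$$

**Lemma 7** *For this $U$, there is a choice in step 3 with $\|\mathbf y\|\le1$ and $T_e\ge t_e$ for every $e$.*

**Proof.** Consider the polyhedron

$$\{\mathbf y\in U:\ \mathrm{sign}(\mathbf v_e^T\mathbf b^*)\,\mathbf v_e^T\mathbf y\ge gd_e-\mu\nu_e\ \text{ for all }e\}.$$

The projection of $\mathbf b^*$ on $U$ has inner product $\mathbf v_e^T\mathbf b^*-\mathbf a_e^T\mathbf b^*$ with $\mathbf v_e$. By (10) and Lemma 6(a), it belongs to the polyhedron. So the point $\mathbf y$ of least norm in the polyhedron has $\|\mathbf y\|\le1$, and it satisfies $T_e\ge t_e$.

This point also has least norm on the affine subspace of $U$ defined by its active constraints. At most $\dim U\le k$ of them suffice to define that subspace, and each has the form allowed in step 3. ■

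**Theorem 8** *For every rational $R\ge24$, the above deterministic algorithm has ratio $R$ on every instance of (DE), and its running time is $n^{O(W\log2W)}\cdot\mathrm{poly}$. In particular:*

*(a) the time is at most $\exp(O((n/R)\log^3n))\cdot\mathrm{poly}$;*

*(b) it is polynomial if $R\ge c\,n\ln n$ for a fixed $c>0$.*

**Proof.** Take the choices given by Lemmas 6 and 7. Since $T_e\ge\max(t_e,\mu\nu_e)$,

$$\frac{\eta_e}{T_e}\le\frac{\eta}{\max(t_e,\ \mu\|\mathbf a_e\|)}+\frac1{n^2}. \tag{11}$$

There are fewer than $n^2/2$ pairs. For the initial signs, (10) and (11) therefore give

$$F(0,\sigma)=\sum_{e\in I}\frac{\eta_e}{T_e}\cdot\frac{\mu^2\nu_e^2}{\|\mathbf a_e\|^2}\le4\mu^2\Big(W+\frac12\Big)\le6. \tag{12}$$

We show that every reversal lowers the minimum of $F$. Let $\mathbf z$ minimize $F(\cdot,\sigma)$, let $f\in I$, and let $\mathbf h$ be a multiple of $\mathbf a_f$. The function $F(\cdot,\sigma)$ is quadratic with zero gradient at $\mathbf z$, and $\mathbf v_e^T\mathbf h=\mathbf a_e^T\mathbf h$. Hence

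$$F(\mathbf z+\mathbf h,\sigma)-F(\mathbf z,\sigma)=\|\mathbf h\|^2\Big(1+\sum_{e\in I}\frac{\eta_e}{T_e}c_{ef}^2\Big)\le3\|\mathbf h\|^2. \tag{13}$$

Here we used (11) and Lemma 6(b), noting that every $e\in I$ has $\|\mathbf a_e\|\ge t_e/10$.

Suppose that $\sigma_f\mathbf v_f^T(\mathbf y+\mathbf z)<\eta_f/4$, and let $\sigma'$ be obtained by reversing $\sigma_f$. With $q=\eta_f/\|\mathbf a_f\|^2$, we have

$$F(\mathbf z',\sigma')=F(\mathbf z',\sigma)+4q\,\sigma_f\mathbf v_f^T(\mathbf y+\mathbf z')\qquad\text{for all }\mathbf z'\in U^\perp.$$

Take $\mathbf h=-\frac23q\sigma_f\mathbf a_f$. By (13),

$$F(\mathbf z+\mathbf h,\sigma')-F(\mathbf z,\sigma)\le\frac43q\eta_f+4q\Big(\frac{\eta_f}4-\frac{2\eta_f}3\Big)=-\frac{\eta_f^2}{3\|\mathbf a_f\|^2}\le-\frac1{12Wn^4}.$$

The last inequality uses $\eta_f\ge\mu\|\mathbf a_f\|/n^2$. Since $F\ge0$, it follows from (12) that no violating index remains after at most $72Wn^4$ reversals.

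At that point $\|\mathbf z\|^2\le F(\mathbf z,\sigma)\le6$, so $\mathbf b=\mathbf y+\mathbf z$ has $\|\mathbf b\|\le\sqrt7<3$. For $e\in I$, the stopping condition gives $|\mathbf v_e^T\mathbf b|\ge\eta/4$. For $e\notin I$,

$$|\mathbf v_e^T\mathbf b|\ge T_e-\mu\nu_e-\|\mathbf z\|\,\|\mathbf a_e\|\ge T_e-5\|\mathbf a_e\|\ge T_e/2\ge g/2\ge\eta/4,$$

where the last inequality uses $W\le2\Lambda$. Consequently

$$\frac{\psi(\mathbf b)}{\|\mathbf b\|}\ge\frac\eta{12}\ge\frac{W\psi^*}{24\Lambda}\ge\frac{\psi^*}R.$$

Step 1 has $O(\log(nL))$ choices, and steps 2 and 3 have $n^{O(k)}$. For each choice we solve polynomially many rational linear systems. Their coefficients have polynomial length, because only the signs change during step 5. This proves the time bound.

Assertion (b) is the case of bounded $W$. For (a), either $W=1$, or $W\le48n\ln n/R$ and $\log2W=O(\log n)$. ■

**Remark 1** The form $\mathbf v_e=\mathbf r_i-\mathbf r_j$ entered only through (9) and the number of pairs. For $M\ge2$ arbitrary nonzero rational vectors, take $d_e=1$ and $\Lambda=M$. For every integer $1\le W\le M$, the same proof then approximates $\max_{\|\mathbf b\|=1}\min_e|\mathbf v_e^T\mathbf b|$, the real problem of [12] described above, within a factor $24M/W$ in time $M^{O(W\log2W)}\cdot\mathrm{poly}$.

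**Remark 2** We have not determined the logarithmic factors. Under ETH, the best polynomial time ratio for (DE) lies between $n/\log^4n$ and $O(n\log n)$.
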